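# Sharp bounds on exclusive content provision by vertically integrated media firms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much content vertically integrated media firms can withhold from one another. In our model, $n$ firms trade content for lump-sum fees and then compete in prices in a covered market without advertising. Demand is log-concave and log-supermodular, as it is under independent log-concave tastes. Suppose that libraries can be licensed in part and that each agreement maximizes the joint profit of its two parties. We show that every firm's entire library then reaches at least the fraction $1-1/\sqrt2\approx0.293$ of consumers, and that the average consumer lacks content from at most $1+\sqrt n$ firms. Examples show that the constant is best possible for every $n$ and that the order $\sqrt n$ is attained. For indivisible libraries, we obtain the same constant with two firms, and the best possible constant $2/5$ over all markets with linear demand. Without the shape restrictions on demand, there is no positive bound.

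## 1. Introduction

Many leading video distributors are also producers. Disney, Comcast, Amazon, and Netflix each own a library of programs and a platform on which to show them. Such a firm may keep a program for its own subscribers or sell it to a competitor. A recurring concern about vertical integration is that valuable content will end up confined to a small part of the audience.

Yoon (2025) offers a reassuring result. He considers two integrated firms at the ends of a Hotelling line with uniformly distributed consumers. When there is no advertising revenue and both sides have some bargaining power, his Proposition 2 shows that exactly one firm supplies its rival. The other firm, which keeps its content exclusive, serves more than half of the consumers. Hence all content reaches a majority of the audience. This is one basis for his conclusion that integration reduces exclusivity.

This paper determines how much of that guarantee survives when there are many asymmetric firms and demand need not be linear. We retain lump-sum fees, single-homing, and full market coverage. As in Yoon's comparison of vertical structures, we leave out advertising. We assume that demand is log-concave and log-supermodular, and we call an arrangement *stable* if no two firms can raise their joint profit by revising the licenses between them.

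We first study libraries that can be licensed in part. We show that, in a stable arrangement, a firm with market share $q$ can withhold content from rivals with combined share $x$ only if

$$q\ \ge\ \frac{x^2}{1+x}.$$

Hence every library reaches at least $1-1/\sqrt2$ of the consumers, and the average consumer lacks content from at most $1+\sqrt n$ of the $n$ firms. These bounds do not depend on bargaining power, on the value of content, or on whether libraries are substitutes or complements.

We next study indivisible libraries. Here we prove the inequality for each excluded rival separately. This gives the constant $1-1/\sqrt2$ for two firms, and we show that it also holds in the pure equilibria of Yoon's two-firm game. For linear demand and any number of firms, we obtain the constant $2/5$.

We then construct markets showing that these bounds cannot be improved. Yoon's one half falls to $2/5$ once there are three asymmetric firms with linear demand. It falls to $1-1/\sqrt2$ with two asymmetric firms and a skewed consumer distribution, and to zero when tastes have heavy tails. The square in the inequality is also needed: a firm with one percent of the market may refuse to supply a rival almost ten times its size. In each example, the outcome is the unique stable arrangement and also the dominant strategy equilibrium of Yoon's game, extended to $n$ firms.

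The related literature has three strands. The first, on exclusive content, includes Armstrong (1999), Weeds (2016), and D'Annunzio (2017) besides Yoon (2025), and works with two distributors. The second is on licensing to competitors. Katz and Shapiro (1985) observed that a fixed-fee license between duopolists is signed when it raises their joint profit. Arora and Fosfuri (2003) studied competing licensors, Creane *et al.* (2013) heterogeneous Cournot rivals, and Doganoglu and Inceoglu (2010) logit demand. Our notion of stability is the bilateral efficiency of Crémer and Riordan (1987), which Jeon and Lefouili (2018) applied to cross-licensing. The third strand supplies our tools. Our demand conditions come from Caplin and Nalebuff (1991) and Quint (2014). The matrix form of equilibrium price responses is standard; see Weyl and Fabinger (2013) and Koh (2026).

Indices of foreclosure incentives, such as those of Moresi and Salop (2013), require margins and diversion ratios. Our bounds require only market shares. They rest on an inequality for the equilibrium return to quality (Lemma 3), which, to our knowledge, is new.

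Section 2 presents the model. Section 3 derives the bounds, and Section 4 shows that they are sharp. Section 5 concludes and states what remains open.

## 2. Vertically integrated firms

There are $n\ge2$ firms, each owning a library and a platform. Marginal costs are zero. The firms first trade licenses for lump-sum fees. They then observe all licenses and set subscription prices. We begin with the second stage.

### 2-1. The downstream market: prices and the return to quality

There is a unit mass of consumers, each of whom subscribes to exactly one platform. Platform $d$ yields utility $v_d-p_d+\varepsilon_d$, where $v_d$ is its quality, $p_d$ its price, and $\varepsilon_d$ the consumer's taste. Let $z_d=v_d-p_d$, let $q_d(z)$ be the share of platform $d$, and write $\partial_k$ for $\partial/\partial z_k$. We assume that the following hold on an open convex set $Z\subset\mathbb R^n$.

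- **(A1)** Ties have probability zero, each $q_d$ is positive and twice continuously differentiable, and $\partial_dq_d>0$.
- **(A2)** Each $\log q_d$ is concave in each coordinate $z_k$.
- **(A3)** $\partial_k\partial_d\log q_d\ge0$ for $k\ne d$.
- **(A4)** For every feasible quality vector, the price game has an equilibrium with $z\in Z$, and such an equilibrium is played.

Assumption (A4) keeps all platforms active, as Yoon's restriction on the value of content does. Appendix A shows that all four assumptions hold with $Z=\mathbb R^n$ when tastes are independent, with positive log-concave densities that may differ across platforms. Assumptions (A1)–(A3) also hold, at interior shares, for linear demand and for the Hotelling model with a smooth positive log-concave density.

Since $q$ is the gradient of consumer surplus, we have $\partial_kq_d=\partial_dq_k$. This derivative is nonpositive for $k\ne d$, and only differences among the $z_d$ matter. For $k\ne d$, define

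$$h_d=\partial_dq_d,\qquad m_d=\frac{q_d}{h_d},\qquad P_{dk}=-\frac{\partial_kq_d}{h_d},\qquad \mu_{dk}=-\partial_km_d,$$

and set $P_{dd}=0$. The matrix $P$ of diversion ratios is *stochastic*, that is, nonnegative with unit row sums. By (A3), $\mu_{dk}=m_d^2\,\partial_k\partial_d\log q_d\ge0$.

The first-order conditions are $p_d=m_d(z)$, or

$$v=\Phi(z)\equiv z+m(z).$$

The Jacobian $A$ of $\Phi$ satisfies

$$(Au)_d=u_d+\sum_{k\ne d}\mu_{dk}(u_d-u_k).\tag{1}$$

Applying (1) at the smallest coordinate of $u$ shows that $Au\ge0$ implies $u\ge0$. Since $A$ also has unit row sums, $Q=A^{-1}$ exists and is stochastic. The average of $A$ along a segment in $Z$ again has the form (1), so $\Phi$ is one-to-one. Thus the equilibrium in $Z$ is unique and continuously differentiable in $v$, with $\partial z/\partial v=Q$.

Let $\pi_d=p_dq_d$ be the equilibrium subscription profit. Using $p_dh_d=q_d$, we get

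$$\mathrm d\pi_d=q_d(\mathrm dv_d-\mathrm dz_d)+q_d\Big(\mathrm dz_d-\sum_kP_{dk}\,\mathrm dz_k\Big)=q_d\big(\mathrm dv_d-(PQ\,\mathrm dv)_d\big).$$

We record this as follows.

**Lemma 1.** *Under (A1)–(A4), the matrix $T=PQ$ is stochastic, and*

$$g_j\equiv\frac{\partial\pi_j}{\partial v_j}=q_j(1-T_{jj}),\qquad \frac{\partial\pi_i}{\partial v_j}=-q_iT_{ij}\quad(i\ne j).$$

We call $g_j$ the *return to quality* of firm $j$. It equals the direct return $q_j$, less the part lost to rivals' price cuts.

### 2-2. The upstream market: licenses and stability

Let $s_{ij}$ be the fraction of firm $i$'s library that is licensed to firm $j$. Libraries are *divisible* if $s_{ij}$ can take any value in $[0,1]$, and *indivisible* if $s_{ij}\in\{0,1\}$. The quality $v_j$ is an arbitrary continuous function of $(s_{ij})_{i\ne j}\in[0,1]^{n-1}$ that is strictly increasing in each argument. The feasible quality vectors in (A4) are all the values of these functions.

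An arrangement $(s_{ij})$ is *stable* if, for each pair of firms, $(s_{ij},s_{ji})$ maximizes $\pi_i+\pi_j$ given the other licenses. Nash bargaining over licenses and a lump-sum fee, with the other agreements taken as given, leads to this condition for any bargaining weights.

We also consider the *licensing game*. Libraries are indivisible, and the firms simultaneously choose which rivals to supply. The fee for a license from $i$ to $j$ is the Nash bargaining fee

$$l_{ij}=\lambda\,\Delta\pi_j-(1-\lambda)\,\Delta\pi_i,$$

where $\lambda\in(0,1]$ is the seller's bargaining power and $\Delta$ denotes the effect of that license given all the others. With two symmetric firms on a uniform Hotelling line, this is the game in Section 3 of Yoon (2025) without advertising. For $\lambda<1$, its pure equilibria there are exactly the stable arrangements.

Firm $i$ *withholds* from firm $j$ if $s_{ij}<1$. Let

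$$X_i=\{j\ne i:s_{ij}<1\},\qquad x_i=\sum_{j\in X_i}q_j.$$

The *reach* $1-x_i$ is the share of consumers who receive all of firm $i$'s library. The sum $\sum_ix_i$ is the average number of firms from which a consumer lacks some content.

The marginal surplus from a license is

$$\sigma_{ij}\equiv\frac{\partial(\pi_i+\pi_j)}{\partial v_j}=g_j-q_iT_{ij}.\tag{2}$$

Its sign determines the outcome when libraries are small. To see this, let $v_j=v_j^0+a\sum_{i\ne j}s_{ij}$ with $a>0$ small. If $\sigma_{ij}(v^0)\ne0$, then $\pi_i+\pi_j$ is strictly monotone in $s_{ij}$, whatever the other licenses are. In the licensing game,

$$l_{ij}=a\Big(\lambda\frac{\partial\pi_j}{\partial v_j}-(1-\lambda)\frac{\partial\pi_i}{\partial v_j}\Big)+o(a),$$

with derivatives taken at $v^0$. Adding the effect on subscription profit, firm $i$'s payoff is $a\lambda\sum_js_{ij}\sigma_{ij}(v^0)+o(a)$ plus terms that do not depend on its own choice. We therefore have:

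**Lemma 2.** *Fix $\lambda\in(0,1]$ and let $v_j=v_j^0+a\sum_{i\ne j}s_{ij}$. Suppose that profits are continuously differentiable near $v^0$ and that no $\sigma_{ij}(v^0)$ is zero. Set $s_{ij}=1$ if $\sigma_{ij}(v^0)>0$ and $s_{ij}=0$ otherwise. For all small $a>0$, this is the unique stable arrangement, with divisible or indivisible libraries. It is also the strictly dominant strategy equilibrium of the licensing game.*

When the conclusion of Lemma 2 holds, we say that the market has a *unique outcome*.

## 3. Lower bounds on the reach of content

### 3-1. A preliminary analysis

We first show where the constant comes from. Two firms are located at the ends of $[0,1]$, with firm 1 at zero, and the transport cost is $t$. Let the density of consumers at $\xi$ be proportional to $e^{-\gamma\xi}$, with $\gamma>0$. Put $c=1/(e^\gamma-1)$ and $q=q_1$.

The density at the marginal consumer is $\gamma(1+c-q)$, so $h_1=h_2=\gamma(1+c-q)/(2t)$. Hence

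$$p_1-p_2=\frac{2t}{\gamma}\,\frac{2q-1}{1+c-q},\qquad \pi_1+\pi_2=\frac{2t}{\gamma}\,\frac{q^2+(1-q)^2}{1+c-q}.$$

Both $z_1-z_2$ and $p_1-p_2$ have positive derivatives in $q$, and so does their sum $v_1-v_2$. Demand is log-concave, so the first-order conditions are sufficient. Thus every $q\in(0,1)$ is the equilibrium share for some difference in quality.

The derivative of joint profit in $q$ has the sign of $-2q^2+4(1+c)q-(1+2c)$. It is positive when

$$q>q^*\equiv1+c-\sqrt{c^2+c+\tfrac12}.$$

At such a share, $\sigma_{12}<0<\sigma_{21}$. By Lemma 2, with small libraries, firm 2 supplies firm 1 while firm 1 keeps its content exclusive.

As $\gamma\to0$, the distribution becomes uniform and $q^*\to1/2$, which is Yoon's case. As $\gamma\to\infty$, we get $q^*\to1-1/\sqrt2$. We now show that, with divisible libraries, no market satisfying (A1)–(A4) has a lower reach.

### 3-2. The general analysis

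Let libraries be divisible and the arrangement stable. For $j\in X_i$, the pair $\{i,j\}$ can raise $v_j$ by any small amount, so $\sigma_{ij}\le0$. Summing (2) over $X_i$ and using that $T$ is stochastic,

$$\sum_{j\in X_i}g_j\ \le\ q_i(1-T_{ii})=g_i\ \le\ q_i.\tag{3}$$

We thus need a lower bound on the total return to quality of a group of firms. The difficulty is that a small firm can lose nearly all of its return to a rival's price cut. Bounds for single firms therefore add up to almost nothing when firms are numerous. We show instead that large losses cannot fall on all members of a group at once.

**(1) The price response of one rival.** Let $k\ne j$. By the symmetry of cross derivatives and (A2),

$$\partial_jh_k=\partial_k^2q_j\le\frac{(\partial_kq_j)^2}{q_j}=\frac{P_{kj}^2h_k^2}{q_j}.$$

Since $P_{kj}\le1$, it follows that

$$\mu_{kj}=P_{kj}+\frac{q_k\,\partial_jh_k}{h_k^2}\le P_{kj}+P_{kj}^2\frac{q_k}{q_j}\le1+P_{kj}\frac{q_k}{q_j}.\tag{4}$$

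**(2) The most responsive rival.** For each $j$, choose $k=k(j)\ne j$ to maximize $Q_{kj}$. This is the rival that cuts its price most when $v_j$ rises. Put

$$w_j=Q_{kj},\qquad \rho_j=P_{kj}\,q_k/q_j.$$

Since $P$ is stochastic and $P_{jj}=0$, we have $T_{jj}\le w_j$. By (1), the $(k,j)$ entry of $AQ=I$ reads

$$w_j+\sum_{l\ne k}\mu_{kl}(w_j-Q_{lj})=0.$$

The terms with $l\ne j$ are nonnegative, so $(1+\mu_{kj})w_j\le\mu_{kj}Q_{jj}$. Together with (4), this gives

$$T_{jj}\le w_j\le\frac{1+\rho_j}{2+\rho_j}\,Q_{jj}.\tag{5}$$

**(3) Two estimates of the loss.** Fix $\theta\in[0,1]$ and let $\kappa=\theta^2+(1-\theta)^2$, so that $\kappa\ge1/2$. The identity

$$(1+u)\big(\theta^2u+(1-\theta)^2\big)-u=\big(\theta u-(1-\theta)\big)^2,$$

at $u=1+\rho_j$, gives $(1+\rho_j)/(2+\rho_j)\le\kappa+\theta^2\rho_j$. From (5) and $Q_{jj}\le1$, we obtain the first estimate,

$$q_jw_j\le\kappa\,q_jQ_{jj}+\theta^2q_kP_{kj}.\tag{6}$$

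Inequality (5) also gives

$$Q_{jj}\ge w_j\Big(1+\frac1{1+\rho_j}\Big)\ge w_j(2-\rho_j).$$

Since $q_j\rho_j\le q_k$, we have $2q_jw_j\le q_jQ_{jj}+q_kQ_{kj}$. As $\kappa\ge1/2$, we obtain the second estimate,

$$q_jw_j\le\kappa\,q_jQ_{jj}+\kappa\,q_kQ_{kj}.\tag{7}$$

**(4) Summation over a group.** Let $X$ be any set of firms and $x$ its total share. For $j\in X$, use (6) if $k(j)\notin X$ and (7) if $k(j)\in X$. Let $C_k=\{j\in X:k(j)=k\}$, and note that $k\notin C_k$. Collecting the terms in each $q_k$,

$$\sum_{j\in X}q_jT_{jj}\le\kappa\sum_{k\in X}q_k\Big(Q_{kk}+\sum_{j\in C_k}Q_{kj}\Big)+\theta^2\sum_{k\notin X}q_k\sum_{j\in C_k}P_{kj}.$$

Both $Q$ and $P$ are stochastic, so the right side is at most

$$\kappa x+\theta^2(1-x)=\theta^2+(1-\theta)^2x.$$

At $\theta=x/(1+x)$, this equals $x/(1+x)$. Subtracting it from $x$ yields the key inequality.

**Lemma 3.** *Under (A1)–(A4), every set $X$ of firms with total share $x$ satisfies*

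$$\sum_{j\in X}\frac{\partial\pi_j}{\partial v_j}\ \ge\ \frac{x^2}{1+x}.$$

In particular, the returns to quality of all firms add up to at least $1/2$.

By (3) and Lemma 3, $x_i^2\le q_i(1+x_i)$. Solving this quadratic inequality gives $x_i\le q_i+\sqrt{q_i}$. Substituting $q_i\le1-x_i$ instead gives $2x_i^2\le1$. Finally, $\sum_i\sqrt{q_i}\le\sqrt n$ by the Cauchy–Schwarz inequality. We have proved our main result.

**Theorem 1.** *Assume (A1)–(A4) and divisible libraries. In every stable arrangement:*

*(i) Each firm $i$ satisfies $x_i^2/(1+x_i)\le q_i$, and hence $x_i\le q_i+\sqrt{q_i}$.*

*(ii) Every library has reach at least $1-1/\sqrt2$.*

*(iii) $\sum_ix_i\le1+\sqrt n$.*

Lemma 3 also shows that every $g_j$ is positive. If $n\ge3$ and firm $i$ withholds from all rivals, then (3) gives $g_i>g_j$ for all $j\ne i$. This yields a counterpart of Yoon's finding that the two firms never both keep their content.

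**Corollary 1.** *Under the conditions of Theorem 1, a firm that withholds from all rivals has a market share of at least $1-1/\sqrt2$. If $n\ge3$, there is at most one such firm.*

### 3-3. Indivisible libraries

Suppose that firm $i$ withholds an indivisible library from firm $j$ in a stable arrangement, and that the license would raise $v_j$ by $a>0$. Let $p$ and $q$ denote prices and shares without the license.

By (5),

$$\frac{\partial q_j}{\partial v_j}=h_j(Q_{jj}-T_{jj})\ge0.\tag{8}$$

Applying Lemma 3 to $X=\{j\}$ as $v_j$ rises, we see that firm $j$ would gain at least $aq_j^2/(1+q_j)$.

Firm $i$ would lose at most $aq_i$. This is clear if $p_i\le a$. Otherwise, note that no $z_k$ rises by more than $a$, because $Q$ is stochastic. Firm $i$ could therefore keep all its former subscribers by charging $p_i-a$. Stability thus requires $q_j^2/(1+q_j)\le q_i$. For two firms, this is $q_j\le1/\sqrt2$.

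Consider next the licensing game with two firms. Suppose that firm 1 withholds and $q_2>1/\sqrt2$. By (2) and Lemma 3,

$$\sigma_{12}=-\sigma_{21}=g_2-g_1\ge\frac{2q_2^2-1}{1+q_2}>0.$$

By (8), this remains true as $v_2$ rises or $v_1$ falls. When only one license is signed, its seller receives its payoff without licenses plus $\lambda$ times the change in joint profit. If firm 2 does not supply firm 1, then firm 1 gains by supplying firm 2. If firm 2 does supply firm 1, that license lowers joint profit, and firm 2 gains by withdrawing it. In neither case is the profile an equilibrium.

Finally, let demand be linear on $Z$, with any number of firms. Then each $h_d$ is constant and $\mu_{dk}=P_{dk}$. Hence $Q=(2I-P)^{-1}$ and $T=2Q-I$. Since $\mu_{kj}\le1$, step (2) of Section 3-2 gives

$$2Q_{jj}-1=T_{jj}\le w_j\le Q_{jj}/2.$$

So $Q_{jj}\le2/3$, $T_{jj}\le1/3$, and $g_j\ge2q_j/3$. Moreover, shares are affine in $v$, so $\pi_d=q_d^2/h_d$ is convex in $v$. A license that does not raise joint profit must therefore have $\sigma_{ij}\le0$ at the outset. Thus (3) holds for indivisible libraries too, and it gives $2x_i/3\le q_i\le1-x_i$.

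We collect these findings.

**Theorem 2.** *Assume (A1)–(A4) and indivisible libraries.*

*(i) If firm $i$ withholds from firm $j$ in a stable arrangement, then $q_j^2/(1+q_j)\le q_i$.*

*(ii) If $n=2$, every library has reach at least $1-1/\sqrt2$ in every stable arrangement and in every pure equilibrium of the licensing game.*

*(iii) If demand is linear, every stable arrangement satisfies $x_i\le3q_i/2$ for all $i$. Hence every library has reach at least $2/5$, and $\sum_ix_i\le3/2$. This part also holds for divisible libraries.*

## 4. Sharpness of the bounds

Fix $\lambda\in(0,1]$. In each example, we choose $z$, set $v^0=\Phi(z)$, determine the signs of the $\sigma_{ij}$, and apply Lemma 2. As $a\to0$, the shares in the unique outcome converge to $q(z)$.

### 4-1. Log-concave demand

Let $n\ge3$ and let tastes be independent. Set $\varepsilon_1=0$, and let $\varepsilon_2$ be exponential with mean 1. For each of the $K=n-2$ *niche firms* $d\ge3$, let $\varepsilon_d$ be exponential with a large mean $L$.

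Choose $z$ so that a consumer prefers firm 2 to firm 1 with probability $y\in(0,1/\sqrt2)$, and prefers a given niche firm to firm 1 with probability $\eta\in(0,1/2)$. Put $R=(1-\eta)^K$. Appendix B verifies (A1)–(A4) and shows that, as $L\to\infty$,

$$q_1=R(1-y),\qquad q_2\to Ry,\qquad q_d\to\frac{1-R}{K},\tag{9}$$

$$\sigma_{12}\to\frac{R(2y^2-1)}{1+y},\qquad \sigma_{d2}\to\frac R{1+y}\Big(y^2-\frac{\eta}{1-\eta}(1+y^2)\Big).\tag{10}$$

It also shows that all other $\sigma_{ij}$ are positive for large $L$. Thus firm 1 withholds from firm 2, and the niche firms do so as well when the second limit in (10) is negative. We make three choices of parameters, each followed by taking $L$ large and then $a$ small.

(1) Take $y$ close to $1/\sqrt2$ and $\eta$ close to zero. Then $\sigma_{d2}>0$, and $x_1=q_2$ is close to $1/\sqrt2$. Section 3-1 gives the same conclusion for $n=2$.

(2) Take $n=3$ and $y=\sqrt\eta$. Then $\sigma_{32}<0$. In the limit, firm 3 has share $\eta$ and withholds from a rival with share $(1-\eta)\sqrt\eta$. For $\eta=0.01$, these shares are 1 percent and 9.9 percent.

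(3) Take $\eta=1/(2K+1)$ and $y=\sqrt\eta$. Then all $K+1$ rivals of firm 2 withhold from it. Since $R=(1+1/(2K))^{-K}>e^{-1/2}$, the limit of $\sum_ix_i$ is

$$(K+1)Ry>\frac{K+1}{\sqrt{e(2K+1)}}>\sqrt{\frac{n-1}{2e}}.$$

These choices establish:

**Theorem 3.** *For each of the following statements, there is a market satisfying (A1)–(A4) whose unique outcome has the stated property.*

*(i) For any $n\ge2$ and $\delta>0$: some library has reach below $1-1/\sqrt2+\delta$.*

*(ii) For $n=3$ and any $\delta>0$: a firm with share $q_i<\delta$ withholds from a rival whose share exceeds $(1-\delta)\sqrt{q_i}$.*

*(iii) For any $n\ge3$: $\sum_ix_i>\sqrt{(n-1)/(2e)}$.*

The square root has a simple explanation. When $y$ is small, firm 1 answers an improvement of firm 2 with an almost equal price cut. Firm 2 then keeps a return of order $y^2$ only. A niche firm is hurt by that price cut and suffers a loss of order $\eta$. It refuses the license in order to avoid provoking firm 1.

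### 4-2. Linear demand

Place three firms at the corners of a triangle whose sides are uniform Hotelling lines. Each consumer considers only the two firms at the ends of her side. The side between firms 2 and 3 has mass $1-b$ and transport cost 1. Each other side has mass $b/2$ and transport cost $L>1$. Let $Z$ be the set on which all three marginal consumers are interior. Choose $z_2=z_3$ and $z_1-z_2=L-1$, so that $q_1=b(1-1/(2L))$.

We first check (A4). A firm's demand is the sum of two affine functions of its price, each truncated at zero and at the mass of the side. At $v^0$, the two functions reach zero at the same price. Demand therefore never exceeds the positive part of its affine extension, and the first-order condition gives the global optimum. For $v$ near $v^0$, the two zero points are close together. Prices between them yield almost no profit, so the same conclusion holds.

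As $L\to\infty$,

$$P\to\begin{pmatrix}0&\frac12&\frac12\\0&0&1\\0&1&0\end{pmatrix},\qquad T=P(2I-P)^{-1}\to\begin{pmatrix}0&\frac12&\frac12\\0&\frac13&\frac23\\0&\frac23&\frac13\end{pmatrix}.$$

Hence

$$\sigma_{12}=\sigma_{13}\to\frac{1-b}3-\frac b2=\frac{2-5b}6,\qquad \sigma_{21}=\sigma_{31}\to b.$$

By symmetry, $\sigma_{23}=\sigma_{32}=q_2T_{21}\ge q_2P_{21}Q_{11}>0$. Thus, for any $b\in(2/5,1)$ and large $L$, firm 1 withholds from both rivals.

**Proposition 1.** *For every $\delta>0$, there is a three-firm market with linear demand, satisfying (A1)–(A4), in whose unique outcome a firm with share below $2/5+\delta$ supplies no rival.*

### 4-3. Heavy-tailed tastes

Let $n=2$ and $\varepsilon_1=0$, and let $\Pr(\varepsilon_2>u)=u^{-\nu}$ for $u\ge1$, where $\nu>1$. For $u=z_1-z_2>1$, we have $q_2=u^{-\nu}$, so (A2) and (A3) fail. The first-order conditions give

$$p_1=\frac{u(u^\nu-1)}\nu,\qquad p_2=\frac u\nu.$$

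These prices form an equilibrium. Firm 1's demand is concave wherever it is positive. Firm 2's profit at price $p$ is $p\min\{1,(u-p_2+p)^{-\nu}\}$, which increases up to $p_2$ and decreases afterwards.

The quality difference $v_1-v_2=u+u(u^\nu-2)/\nu$ has a positive derivative in $u>1$. Hence the equilibrium with both firms active is unique and smooth in $v$. Joint profit is $u(u^\nu-2+2u^{-\nu})/\nu$, and its derivative in $u$ has the sign of

$$1+\nu-2q_2-2(\nu-1)q_2^2.$$

For any given $q_2<1$, this is positive when $\nu$ is close to 1. Then $\sigma_{12}<0<\sigma_{21}$, and Lemma 2 applies.

**Proposition 2.** *For every $\delta>0$, there is a two-firm market satisfying (A1) and (A4) in whose unique outcome some library has reach below $\delta$.*

## 5. Conclusion

We have measured how far the wide distribution of content under vertical integration extends beyond the symmetric Hotelling duopoly. The table gives the greatest lower bound on reach in stable arrangements.

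| Class of markets | Libraries | Bound |
|---|---|---|
| Yoon's two integrated firms, no advertising | indivisible | $1/2$ |
| Linear demand, all $n$ | either | $2/5$ |
| (A1)–(A4), $n=2$ | either | $1-1/\sqrt2$ |
| (A1)–(A4), any fixed $n\ge3$ | divisible | $1-1/\sqrt2$ |
| (A1) and (A4) only | either | $0$ |

Two questions remain open within the model. First, with indivisible libraries, nonlinear demand, and three or more firms, we have bounded the share of each excluded rival but not their combined share. Second, with three or more firms, our bounds concern stable arrangements. Equilibria of the licensing game can differ from these when libraries are large, because one license then changes the fees paid for others. We also do not claim that stable arrangements always exist. The proofs use only the weaker condition that no pair gains from enlarging a license.

We have also assumed that all firms are integrated, that every consumer subscribes to exactly one platform, and that there is no advertising. Finding the corresponding constants with multi-homing or with independent content providers is a natural next step.

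## Appendix A: Demand systems that satisfy the assumptions

The facts in this appendix are known; see Caplin and Nalebuff (1991) and Quint (2014). We use the theorem of Prékopa (1973) that integrating a log-concave function over some of its variables yields a log-concave function of the others.

Let tastes be independent, with log-concave densities $f_d$ that are positive on $\mathbb R$, and distribution functions $F_d$. Then

$$q_d(z)=\int f_d(u-z_d)\prod_{l\ne d}F_l(u-z_l)\,\mathrm du.$$

For $k\ne d$, the derivative $\partial_kq_d<0$ is obtained by replacing $F_k$ with $-f_k$. Each factor in that integral is bounded and absolutely continuous with an integrable derivative. Hence $\partial_kq_d$ is continuously differentiable, and so is $\partial_dq_d=-\sum_{k\ne d}\partial_kq_d$. This gives (A1). Prékopa's theorem shows that each $F_l$, and then each $q_d$, is log-concave. This gives (A2).

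Next, $-\partial_k\log q_d$ is the mean of the nonincreasing function $(f_k/F_k)(u-z_k)$ under the density proportional to the integrand above. Since $f_d$ is log-concave, a rise in $z_d$ shifts this density upward in the likelihood ratio order. The mean therefore does not increase, which gives (A3).

The Jacobian of $\Phi$ has a stochastic, hence bounded, inverse everywhere. By Hadamard's theorem, a continuously differentiable map of $\mathbb R^n$ with a bounded inverse Jacobian is a bijection. So the first-order conditions have a solution for every $v$. They are sufficient because $\log p_d+\log q_d$ is concave in $p_d$. This gives (A4).

For the other two cases, (A1) is immediate. Under linear demand, (A2) holds because the logarithm is concave, and (A3) holds because $\mu_{dk}=P_{dk}\ge0$. In the Hotelling model, (A2) follows from Prékopa's theorem. With two firms, (A3) is equivalent to (A2), since demand depends only on $z_1-z_2$.

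## Appendix B: The analysis of the market in Section 4-1

Let $\tau_2=1$ and $\tau_d=L$ for $d\ge3$. Let $Z=\{z:z_d<z_1\text{ for all }d\ge2\}$ and $y_d=e^{(z_d-z_1)/\tau_d}$. On $Z$,

$$q_1=\prod_{d\ge2}(1-y_d),\qquad q_d=\int_0^\infty\frac{y_d}{\tau_d}e^{-u/\tau_d}\prod_{l\ne1,d}\big(1-y_le^{-u/\tau_l}\big)\,\mathrm du\quad(d\ge2).$$

For $d\ge2$, the share $q_d$ is proportional to $y_d$, so $m_d=\tau_d$ and $\mu_{dk}=0$. For firm 1, put $H=\sum_{d\ge2}y_d/(\tau_d(1-y_d))$. Then

$$m_1=\frac1H,\qquad P_{1d}=\frac{y_d}{\tau_d(1-y_d)H},\qquad \mu_{1d}=\frac{P_{1d}^2}{y_d}.$$

This verifies (A1) and (A3). By Prékopa's theorem, demand is log-concave on all of $\mathbb R^n$. This gives (A2) and the sufficiency of the first-order conditions. Since $\Phi(Z)$ is open, (A4) holds for small $a$.

Only firm 1 changes its price in response to quality. Rows $2,\dots,n$ of $Q$ are those of the identity matrix, and

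$$Q_{11}=\frac1{1+\sum_{d\ge2}\mu_{1d}},\qquad Q_{1d}=\mu_{1d}Q_{11}.$$

Now fix $y_2=y$ and $y_d=\eta$ for $d\ge3$, and let $L\to\infty$. From here on, $d$ and $d'$ denote distinct niche firms. Dominated convergence gives $q_2\to Ry$, and (9) follows. Since $P_{12}\to1$ and $P_{1d}\to0$,

$$Q_{11}\to\frac y{1+y},\qquad Q_{12}\to\frac1{1+y},\qquad Q_{1d}\to0.$$

For $i\ge2$ and $j\ne i$, the symmetry of cross derivatives gives $q_iP_{ij}=-\tau_i\,\partial_iq_j$. With $R'=R\eta/(1-\eta)$, we obtain

$$P_{21}=\frac{Ry}{q_2}\to1,\qquad q_dP_{d1}=R'(1-y),$$

$$q_dP_{d2}=\int_0^\infty ye^{-u}\,\eta e^{-u/L}\big(1-\eta e^{-u/L}\big)^{K-1}\mathrm du\to R'y.$$

We have $T_{11}=0$ and $T_{jj}=P_{j1}Q_{1j}$ for $j\ge2$. The returns to quality therefore satisfy

$$g_1=R(1-y),\qquad g_2\to\frac{Ry^2}{1+y},\qquad g_d\to\frac{1-R}K.$$

**(1) Licenses to firm 2.** We have $T_{12}=P_{12}\to1$ and

$$q_dT_{d2}=q_dP_{d2}+q_dP_{d1}Q_{12}\to R'\,\frac{1+y^2}{1+y}.$$

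Substituting in (2) gives (10).

**(2) Licenses to firm 1.** We have $T_{i1}=P_{i1}Q_{11}$. Since $y<1/\sqrt2$ and $R'<R$,

$$\sigma_{21}\to\frac{R(1-2y^2)}{1+y}>0,\qquad \sigma_{d1}\to(1-y)\Big(R-\frac{R'y}{1+y}\Big)>0.$$

**(3) Licenses to a niche firm.** We have $T_{1d}=P_{1d}\to0$ and $T_{2d}=P_{2d}+P_{21}Q_{1d}\to0$. So $\sigma_{1d}$ and $\sigma_{2d}$ tend to $(1-R)/K>0$. Finally, $g_{d'}=g_d$ by symmetry, so

$$\sigma_{dd'}=q_d(1-T_{dd}-T_{dd'})\ge q_dT_{d1}>0.$$
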